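# Exact rates for estimating the distance to monotonicity in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_r$-DIP of a function is its $L_r$-distance to the monotone functions. We determine how accurately its $r$th power, $1\le r<\infty$, can be estimated from $n$ observations on $[0,1]^d$ with the coordinatewise order, when the responses lie in $[0,1]$ and the design density is at most 2. The minimax risk has exact order $n^{-1/2}(\log n)^{3/4}$ for $d=2$ and $n^{-1/d}$ for $d\ge3$, and the sample DIP attains it. The same orders are minimax for the excess risk of monotone fits in this model, and for testing stochastic domination by the uniform distribution on the cube.

*Keywords:* Monotone functions; $L_r$-DIP; Minimax risk; Best monotone approximation; Stochastic order; Leighton–Shor theorem

## 1. Introduction

Order restrictions are a classical kind of structural assumption in statistics [2]. A response may be expected to increase with each of several covariates, or one population to be stochastically larger than another. Such assumptions are rarely exact, and one would like to learn from data how far they fail.

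For this purpose Cuesta-Albertos, Domínguez-Menchero and Matrán-Bea [5] proposed the $L_r$-DIP, the distance in $L_r(P)$ from a function to the monotone functions. They proved that on the line its sample version is strongly consistent, with no smoothness assumption. Their sawtooth examples show that there is something to estimate even when the function is known and only $P$ is not. With two or more covariates the sample DIP can have a bias larger than $n^{-1/2}$, because monotone functions can fit noise. The question is whether this bias can be corrected.

Experience with other distances suggests that it can. Polynomial approximation improves on the plug-in estimator by a power of $\log n$ for the $L_1$-norm of a signal [9, 13], the total variation distance [19] and the distance to the positive cone [11]. Lower bounds that match the plug-in or learning rate only up to logarithms appear in [11] for monotonicity of a smooth univariate signal, in [15] for Wasserstein distances and in [3] for sample-based testing. For estimation of a multivariate monotone function itself, see [4, 7, 8].

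We prove that on the cube, with bounded responses and bounded design density, no correction gains more than a constant factor in the worst case. Put

$$\rho_2(n)=n^{-1/2}(\log n)^{3/4},\qquad \rho_d(n)=n^{-1/d}\quad(d\ge3).$$

These are the known orders of the discrepancy of a uniform sample over upper sets [6, 7, 12, 16], so the upper bounds below are of a standard kind. The new results are the lower bounds, which apply to every procedure. In particular, the exponent $3/4$ of Leighton and Shor turns out to be an information-theoretic limit for estimating a single number.

Section 2 gives the definitions and the upper bound. In Section 3 we construct two indistinguishable random signals, only one of which contains a favourable monotone boundary. The construction iterates a matching of first moments. Moment matching is used in this subject in [11, 13], and the elementary step, "all lanes or none" against "exactly one lane", occurs with two lanes in Newman and Varma [14]. Hidden paths are studied in [1]. The distribution of slope among scales follows the planar discrepancy lower bound [16, 18].

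Section 4 contains the statistical results. Theorem 4.2 shows that $\rho_d(n)$ is the minimax risk for the $r$th power of the DIP, even for a known square wave of frequency $n$. Corollary 4.3 treats best monotone approximations. Theorem 4.4 treats tests of stochastic domination by the uniform distribution. Some facts on discrepancy and curves are deferred to the Appendix.

**Remark.** Throughout, $d\ge2$ and $1\le r<\infty$ are fixed, and "monotone" means nondecreasing in each coordinate. The positive constants $c,C$ may depend on $d$ and $r$ and may change from line to line. They are not optimized.

## 2. The DIP for the coordinatewise order

Let $\mathcal C$ be the class of monotone Borel functions $G:[0,1]^d\to[0,1]$. Let $\mathcal Q$ be the set of laws of $(X,Y)$ on $[0,1]^d\times[0,1]$ for which $X$ has a density bounded by 2. We set

$$D_r(Q)=\inf_{G\in\mathcal C}\big(E_Q|Y-G(X)|^r\big)^{1/r}.$$

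If $X\sim P$ and $Y=H(X)$, this is the DIP $D_r(P,H)$ of [5]. The sample DIP is $D_r(Q_n)$, where $Q_n$ is the empirical law of $n$ independent observations. An *upper set* is a set with monotone indicator, and $\lambda$ is the uniform distribution on the cube.

Put $m=d-1$. We use orthonormal coordinates $(u,y)\in\mathbb R^m\times\mathbb R$, centred at the centre of the cube, with the vertical $y$-axis along $(1,\dots,1)$. For displacements, the positive orthant contains the cone $\{y\ge\sqrt m\,|u|\}$ and is contained in $\{y\ge|u|/\sqrt m\}$. Therefore:

(i) Up to its boundary, a nonempty upper set $U$ is the part of the cube above the graph of a $\sqrt m$-Lipschitz function $f_U$ on $\mathbb R^m$.

(ii) The part of the cube above the graph of an $m^{-1/2}$-Lipschitz function is an upper set.

Write $V[f]=\int V(u,f(u))\,du$. If $V$ is smooth and supported inside the cube, then

$$-\int_U\partial_yV=V[f_U],\tag{1}$$

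where the right side is read as 0 for empty $U$.

**Proposition 2.1.** *Uniformly in $Q\in\mathcal Q$ and $n\ge2$,*

$$E\sup_{G\in\mathcal C}\big|E_{Q_n}|Y-G(X)|^r-E_Q|Y-G(X)|^r\big|\le C\rho_d(n).$$

**Proof.** We have $|Y-G(X)|^r=Y^r+\int_0^1 1\{G(X)>t\}g_t(Y)\,dt$ with $|g_t|\le r$. By symmetrization and contraction, the expectation is at most

$$n^{-1/2}+\frac{2r}n\,E\sup_U\Big|\sum_{i\le n}\sigma_i1_U(X_i)\Big|,$$

where the $\sigma_i$ are independent signs and $U$ ranges over upper sets.

Except with probability at most $1/n$, rejection sampling extracts $X_1,\dots,X_n$ from $4n$ uniform points. By Jensen's inequality, restoring the other points can only increase the expectation over the signs. Desymmetrization and Theorem A.1 finish the proof. □

## 3. Hiding a monotone boundary

In view of (1), we seek two random functions $V$ that a sample cannot distinguish, and for which $\sup_U V[f_U]$ is very different. Perturbations of a single size suffice for $d\ge3$. In the plane, a number of sizes of order $\log n$ must contribute together.

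### 3.1. Schemes and lanes

A *scheme* consists of the following objects:

- finitely many smooth functions $\phi_b\ge0$, called *bumps*;
- pairwise disjoint *active sets* $A_b$, with $\partial_y\phi_b=0$ off $A_b$;
- two laws $\Pi_0,\Pi_1$ for a vector $\omega=(\omega_b)$ of zeros and ones.

Its *field* is $V=\sum_b\omega_b\phi_b$. It is in *state* $i$ when $\omega\sim\Pi_i$. An assertion about a state is meant to hold for every $\omega$ of positive probability.

Fix $\mu\in(0,1)$ and reveal each pair $(b,\omega_b)$ independently with probability $\mu$. The *visibility* $\tau$ is the total variation distance between the laws of the revealed data in the two states. Copies of a scheme are always independent given their states. Thus $K$ copies in a common state have visibility at most $K\tau$.

**Definition 3.1.1.** A scheme contained in $[0,L]^m\times[-L,L]$ is *$(n,L,v)$-hiding* if:

(a) $\sum_b\phi_b\le v$ and $\tau\le n^{-2}$, and each bump satisfies $|\partial_y\phi_b|\le1/8$ and $8n\int(\partial_y\phi_b)^2\le\mu^2$;

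(b) in state 0, $V[f]\le vL^m/4$ for every $\sqrt m$-Lipschitz $f$;

(c) in state 1, $V[f]\ge vL^m/2$ for some $m^{-1/2}$-Lipschitz $f$ vanishing outside $(0,L)^m$.

The following operation essentially squares the visibility.

**Lemma 3.1.2.** *Arrange copies of a scheme of visibility $\tau$ in $R$ blocks. Each block has $M$ lanes, and each lane has at most $K$ copies, which share a state. Define two states of the whole arrangement.*

- *State 1: independently in each block, one uniformly chosen lane is in state 1 and the others are in state 0.*
- *State 0: independently in each block, all lanes are in state 1 with probability $1/M$, and otherwise all are in state 0. This law is then conditioned on having at most $2R/M$ blocks of the first kind.*

*The new visibility is at most $4R(MK\tau)^2+e^{-R/(3M)}$.*

**Proof.** By Chernoff's bound, the conditioning changes the law by at most $e^{-R/(3M)}$. Omit it and consider one block.

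Let $B_i$ be the state of lane $i$. Given $B_i$, the data revealed in that lane have law $\nu_i+B_i\Delta_i$, where $\nu_i$ is a probability measure and the signed measure $\Delta_i$ has norm at most $2K\tau$. Expand $E\bigotimes_i(\nu_i+B_i\Delta_i)$. Since $EB_i=1/M$ in both states, the terms of orders zero and one agree. With $x=2MK\tau$, the distance for one block is at most

$$\min\{1,\tfrac12(e^x-1-x)\}\le x^2.$$

Summing over the blocks gives the result. □

Both constructions use the parameters

$$M_j=400(j+1)^2,\qquad Z_j=4^jZ_0,\qquad \mu=e^{-Z_0},$$

where $Z_0$ is a large power of two depending only on $d$. Note that $\sum_{j\ge0}1/M_j<0.005$.

Both start from the single bump $\phi(u,y)=\chi(u)\psi(y)$. Here $\chi,\psi$ are smooth with values in $[0,1]$ and supports in $(0,1)^m$ and $(-1,1)$. We require $\int\chi\ge0.99$ and $\psi=1$ on $[-\frac12,\frac12]$. The active set is $(0,1)^m\times\{\frac12<|y|<1\}$. This bump is present in state 1 and absent in state 0, so the initial visibility is $\mu$.

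### 3.2. The case $d\ge3$

**Lemma 3.2.1.** *For each $j\ge0$ there is a scheme in $[0,1]^m\times[-1,1]$ with visibility $\tau_j\le\exp(-(3/2)^jZ_0)$. Its bumps are disjointly supported translates of $\phi(\cdot/\delta_j)$, where $\delta_j=\prod_{i<j}Z_i^{-7}$. For some $\varepsilon_j\le1/20$:*

- *in state 0, $V[f]\le\varepsilon_j$ for every $m$-Lipschitz $f$;*
- *in state 1, $V[f]\ge1-\varepsilon_j$ for some 1-Lipschitz $f$ vanishing outside $(0,1)^m$.*

**Proof.** The initial scheme has $\varepsilon_0=0.01$. To pass from $j$ to $j+1$, write $Z=Z_j$ and $M=M_j\le Z$.

Divide $[0,1]^m$ into cubic blocks of side $Z^{-3}$, and these into cubes of side $\ell=Z^{-7}$. Call a small cube good if its distance from the boundary of its block is at least $Z^{-4}$. The good cubes have total volume at least $1-2m/Z$. Over each of them place $M$ copies of the old scheme, scaled by $\ell$ and centred at the heights $iZ\ell$, $1\le i\le M$. In each block, the copies at the $i$th height form lane $i$. Assign the states as in Lemma 3.1.2.

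An $m$-Lipschitz function oscillates by at most $m^{3/2}\ell<(Z-2)\ell$ on a small cube. Its graph therefore meets at most one copy there. Hence in state 0 we have $V[f]\le\varepsilon_j+2/M$.

In state 1, on a block whose chosen lane is $i$, take the minimum of $iZ\ell$ and the distance to the boundary of the block. This function equals $iZ\ell$ on every good cube. On each good cube, add the rescaled function supplied by the copy in lane $i$. The result is 1-Lipschitz and has $V[f]\ge1-\varepsilon_j-2m/Z$.

We may thus take $\varepsilon_{j+1}=\varepsilon_j+2/M_j+2m/Z_j$, which stays below $1/20$. Lemma 3.1.2 gives

$$\tau_{j+1}\le4Z_j^{11m+2}\tau_j^2+e^{-Z_j^2/3}.$$

For large $Z_0$, the stated bound on $\tau_j$ follows by induction. □

**Proposition 3.2.2.** *Let $d\ge3$. For all large $n$ and all $L\in[n^{-2/(3d)},1]$ there is an $(n,L,v)$-hiding scheme with $v\asymp n^{-1/d}$.*

**Proof.** Take $j=\lceil3\log\log n\rceil$. Then $\delta_j=n^{-o(1)}$, and $\tau_j$ decreases faster than every power of $n$. Put $L'=L/\lceil L\delta_jn^{1/d}\rceil$, so that $\sigma=L'\delta_j$ lies in $[\frac12n^{-1/d},n^{-1/d}]$.

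Transport the scheme by $(u,y)\mapsto(L'u,L'y/\sqrt m)$ and multiply its bumps by $v=c\mu\sigma$. Tile $[0,L]^m$ with $O(n)$ such copies in a common state. Lemma 3.2.1 gives (b), (c) and the visibility bound. Each bump has $|\partial_y\phi_b|\le Cv/\sigma$ on a set of volume at most $C/n$. So (a) holds if $c$ is small. □

### 3.3. The case $d=2$

Here we shall place schemes along the paths of other schemes, so that their contributions add. The cost of a path is measured by its energy, which is additive over scales.

Let $\delta$ be a power of $\frac12$ and $S$ a positive integer. A *path family* with parameters $(\delta,S,\mathcal E)$ is a nonempty finite set of continuous functions $f$ on $[0,1]$ such that:

- $f(0)=f(1)=0$ and $\int(f')^2\le\mathcal E$;
- on each dyadic interval of length $\delta$, $f$ is affine with an integer slope of modulus at most $S$.

A *copy* of scale $\ell$ and slope $q$ is an image under a map

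$$(u,y)\mapsto\big(u_0+\ell u,\ y_0+\ell(y+qu)\big).\tag{2}$$

The values of the bumps are unchanged, and so is $\int(\partial_y\phi_b)^2$.

For continuous $f$ and a dyadic interval $I$, let $\beta_f(I)$ be $|I|^{-1}$ times the uniform distance on $I$ between $f$ and its chord. These are a version of Jones's numbers [10]. They are invariant under (2).

A *planar scheme* with parameters $(\delta,S,\mathcal E,h,\varepsilon)$ is a scheme together with a path family of parameters $(\delta,S,\mathcal E)$, such that:

**(P1)** The bumps are copies of $\phi$ in $[0,1]\times[-S,S]$, with scales at least $\delta$ and slopes of modulus at most $S$. No point lies in the supports of more than $h$ bumps. Every active set is at vertical distance at least $\delta/2$ from every path.

**(P2)** In state 1, some path has $V[f]\ge(1-\varepsilon)h$.

**(P3)** In state 0, every continuous $f$ satisfies

$$V[f]\le\varepsilon h+Z_0^{-1}\sum_{\delta\le|I|<1}\beta_f(I)^2|I|.$$

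The sum is over dyadic intervals. The initial scheme, with the single path $f=0$, has parameters $(1,1,0,1,0.01)$.

We now describe how to *place* a planar scheme along a path family $\mathcal P$ with parameters $(\delta_*,S_*,\mathcal E_*)$. Let $Z\ge\max(Z_0,S_*,S,h)$ be a power of two and put $\ell=\delta_*Z^{-8}$. Dyadic intervals of length $\ell$ are called *columns*.

Write the left endpoint of a column as $\delta_*(k+t)$, with $k$ an integer and $0\le t<1$. The column is *good* if

$$\operatorname{dist}(qt,\mathbb Z)\ge Z^{-3}\quad\text{for }q=1,\dots,2Z.$$

Over a good column, the paths of $\mathcal P$ are segments. Attach one copy of the scheme to each distinct segment, by the map (2) that sends $[0,1]\times\{0\}$ onto it. A *refinement* of $f\in\mathcal P$ replaces each of its segments over a good column by a path of the attached copy.

**Lemma 3.3.1.** *Let $V$ be the sum of the fields of the attached copies.*

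(a) *There are fewer than $\ell^{-2}$ copies, each within vertical distance $Z\ell$ of its segment. The refinements form a path family with parameters $(\ell\delta,S_*+S,\mathcal E_*+\mathcal E)$. Property* (P1) *holds with these parameters and the same $h$.*

(b) *If all the copies along $f\in\mathcal P$ are in state 1, some refinement $g$ of $f$ has $V[g]\ge(1-\varepsilon-1/Z)h$.*

(c) *If all the copies over a column $I$ are in state 0, every continuous $f$ satisfies*

$$\int_IV(u,f(u))\,du\le\Big(\varepsilon+\frac1Z\Big)h\ell+Z_0^{-1}\sum_{I'\subseteq I,\ |I'|\ge\ell\delta}\beta_f(I')^2|I'|.$$

**Proof.** At the left endpoint of a column, two paths of $\mathcal P$ differ by $\delta_*(p+qt)$. Here $p$ is an integer and $q$ is the difference of their slopes, so $|q|\le2Z$. If their segments are distinct, then $(p,q)\ne(0,0)$. Hence over a good column the initial heights $y_0$ of distinct segments are separated by at least $\delta_*Z^{-3}=Z^5\ell$.

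Each copy, including its paths, lies within $Z\ell$ of its segment. It therefore lies in the box $I\times[y_0-2Z\ell,y_0+2Z\ell]$. These boxes are more than $\ell$ apart, and there are at most $1+2/(Z^4\ell)<1/\ell$ of them over $I$. This gives the count and (P1).

Slopes add under refinement. Energies also add, because the old slope is constant on a column and the added slope has mean zero there. This proves (a).

There are $Z^8$ possible values of $t$. Each $q$ excludes at most $(q+1)(2Z^5/q+1)\le5Z^5$ of them. So the bad columns have total length at most $10Z^{-2}\le1/Z$, and (b) follows from (P2).

For (c), if the graph of $f$ meets at most one box over $I$, apply (P3) to that copy. If $\beta_f(I)\ge Z^2$, the trivial bound $h\ell$ is at most $Z_0^{-1}\beta_f(I)^2\ell$.

In the remaining case the graph meets two boxes and stays within $Z^2\ell$ of its chord. Whenever the graph is in a box, the chord is within $2Z^2\ell$ of the corresponding $y_0$. The range of the chord thus has length $\Lambda\ge Z^5\ell/2$. At most $4\Lambda/(Z^5\ell)$ of the heights $y_0$ lie within $2Z^2\ell$ of this range. Since the chord is affine, each accounts for a fraction at most $4Z^2\ell/\Lambda$ of $I$.

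So the graph spends a fraction at most $16Z^{-3}\le1/Z$ of $I$ in the boxes, and the integral is at most $h\ell/Z$. □

**Lemma 3.3.2.** *There is an absolute constant $C_1$ such that, if $Z_0$ is large, then for each $j\ge0$ there is a planar scheme with*

$$h=2^j,\quad \varepsilon\le\tfrac1{20},\quad S,\mathcal E\le C_12^j,\quad \log(1/\delta)\le31\cdot2^j\log(4Z_0),\quad \tau\le e^{-3^jZ_0}.$$

**Proof.** We use two operations, both with $Z=Z_j$ and $M=M_j$.

*Doubling.* Place the scheme along its own path family, keep the original bumps, and put the original and all the copies in the same state. The new paths are the refinements.

Since $Z\ell\le\delta/4$, the copies and the refinements stay at distance at least $\delta/4$ from the original active sets. Thus all the active sets are disjoint and (P1) holds with $2h$. Also, the original field takes the same values on a path and on its refinements, because no active set lies between them. So (P2) follows from Lemma 3.3.1(b).

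For (P3), add the original inequality, which involves $|I|\ge\delta$, to those of Lemma 3.3.1(c), which involve $|I|\le\ell<\delta$. The new parameters and visibility bound are

$$\big(\delta^2Z^{-8},\ 2S,\ 2\mathcal E,\ 2h,\ \varepsilon+1/Z\big),\qquad Z^{16}\delta^{-2}\tau.$$

*Masking.* Divide $[0,1]$ into $R=Z^3$ equal blocks. Let $\mathcal P$ consist of the functions that on each block are a symmetric tent vanishing at its endpoints, with slopes $\pm i$. The index $i\in\{1,\dots,M\}$ may depend on the block. This family has parameters $(1/(2R),M,M^2)$.

Place the scheme along $\mathcal P$. In each block, the copies on the $i$th tent form lane $i$, which has at most $2Z^8$ copies. Assign the states as in Lemma 3.1.2.

In state 1, apply Lemma 3.3.1(b) to the path made of the chosen tents. In state 0, the exceptional blocks contribute at most $2h/M$, and Lemma 3.3.1(c) applies to all the other columns. The new parameters and visibility bound are

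$$\big(\delta Z^{-11}/2,\ S+M,\ \mathcal E+M^2,\ h,\ \varepsilon+1/Z+2/M\big),\qquad Z^{22}\tau^2+e^{-Z^2/3}.$$

*Induction.* Pass from $j$ to $j+1$ by one doubling followed by two maskings. Then

$$S_{j+1}=2S_j+2M_j,\qquad \mathcal E_{j+1}=2\mathcal E_j+2M_j^2.$$

This gives a constant $C_1$ independent of $Z_0$. In particular, for large $Z_0$, the number $Z_j$ is admissible in all three placements. The relations

$$\varepsilon_{j+1}=\varepsilon_j+3/Z_j+4/M_j,\qquad \delta_{j+1}\ge\delta_j^2Z_j^{-31}$$

give the bounds on $\varepsilon$ and $\delta$.

Finally, let $x=3^jZ_0$. Both $\log Z_j$ and $\log(1/\delta_j)$ are $o(x)$ as $Z_0\to\infty$, uniformly in $j$. If $\tau_j\le e^{-x}$, the three operations therefore give visibilities at most $e^{-0.9x}$, $e^{-1.7x}$ and $e^{-3x}$ in turn. □

**Proposition 3.3.3.** *Let $d=2$. For all large $n$ and all $L\in[n^{-1/3},1]$ there is an $(n,L,v)$-hiding scheme with $v\asymp\rho_2(n)$. If $L$ and an integer $k$ are fixed, we may also require that $\max_\omega\|V\|_{C^k}\to0$. The constants then depend on $k$.*

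**Proof.** Fix a small $\alpha>0$. In Lemma 3.3.2 choose $j$ so that $h=2^j\asymp\log n$ and $\delta\ge n^{-\alpha}$. Since $3^j/\log n\to\infty$, the visibility decreases faster than every power of $n$.

Compress the vertical axis by the factor $s=(8C_1h)^{-1/2}$. A 1-Lipschitz function after compression comes from a $1/s$-Lipschitz function. In state 0, by (P3) and Lemma A.2, it collects at most

$$\frac h{20}+\frac3{Z_0s^2}=\Big(\frac1{20}+\frac{24C_1}{Z_0}\Big)h\le\frac h4.$$

In state 1, the compressed path from (P2) has energy at most $1/8$. By Lemma A.3 it can be made 1-Lipschitz by a change on a set of length at most $1/4$. Since $0\le V\le h$, it still collects at least $h/2$.

Next, scale both axes by $L/S$ and put $S$ copies side by side in a common state. They lie in $[0,L]\times[-L,L]$. Multiply all the bumps by $a=c\mu\sqrt{s/n}$. Whatever its size, each bump now satisfies

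$$\int(\partial_y\phi_b)^2=\frac{a^2}s\int(\partial_y\phi)^2\le\frac{\mu^2}{8n},$$

provided $c$ is small. Conditions (b) and (c) of Definition 3.1.1 hold with

$$v=ah\asymp n^{-1/2}h^{3/4}\asymp\rho_2(n).$$

By (P1), the derivatives of order $i$ of each bump, and of $V$, are bounded by

$$C_i\,v\big(S^2/(s\delta L)\big)^i\le n^{-1/2+o(1)}(n^\alpha/L)^i.$$

Taking $\alpha<1/6$ completes (a). For the last assertion, take also $k\alpha<1/2$. □

## 4. Optimality of the sample DIP and of related procedures

We first check that a sample carries no more information than the revealed data of Section 3.

**Lemma 4.1.** *Place at most $n$ translates of an $(n,L,v)$-hiding scheme in the cube, without overlap and in a common state, and let $V$ be their total field. Let $g$ be a function not depending on $\omega$. Given $\omega$, draw $n$ independent observations from one of these models:*

- *$X$ has density $g-\partial_yV$, where $g\ge1/4$;*
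- *$X$ is uniform and $Y$ is binary with conditional mean $g-\partial_yV$, where $1/4\le g\le3/4$.*

*Then the total variation distance between the laws of the sample in the two states tends to zero.*

**Proof.** Use first a Poisson number of observations with mean $2n$. Given $\omega$, the restrictions of this process to the active sets and to their complement are independent. The law on $A_b$ depends only on $\omega_b$, and the law on the complement does not depend on $\omega$.

For Poisson processes with intensities $p_0,p_1$, the squared total variation distance is at most $\int(\sqrt{p_1}-\sqrt{p_0})^2$. All our densities are at least $1/8$, so on $A_b$ this is at most $8n\int(\partial_y\phi_b)^2\le\mu^2$.

The two laws on $A_b$ can thus be written as $(1-\mu)\nu+\mu\nu_i$, $i=0,1$, with probability measures $\nu,\nu_0,\nu_1$. The whole process can therefore be simulated from the revealed data. Its laws in the two states differ by at most $n\cdot n^{-2}$. With probability tending to one it has at least $n$ points, and a random selection of $n$ of them gives the sample. □

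**Theorem 4.2** (Minimax risk for the $L_r$-DIP). *Let $d\ge2$ and $1\le r<\infty$. For all large $n$,*

$$c\rho_d(n)\le\inf_{T_n}\sup_{Q\in\mathcal Q}E\big|T_n-D_r(Q)^r\big|\le\sup_{Q\in\mathcal Q}E\big|D_r(Q_n)^r-D_r(Q)^r\big|\le C\rho_d(n),$$

*where $T_n$ ranges over all estimators. The lower bound holds on each of the following subclasses:*

(a) *$X$ is uniform and $Y$ is binary.*

(b) *$Y=H_n(X)$ for the known function $H_n(x)=\lfloor2nx_1\rfloor-2\lfloor nx_1\rfloor$, and the density of $X$ lies between $1/4$ and $7/4$.*

(c) *$X$ is uniform and $Y=H(X)$ for an unknown binary Borel function $H$.*

**Proof.** The upper bound follows from Proposition 2.1. We prove (a) and then reduce the other cases to it.

Put $z=1/(4d)$, $N=\lfloor zn^{2/(3d)}/(3d)\rfloor$ and $L=z/(3dN)$. Then $L\ge n^{-2/(3d)}$ and $L^2=o(\rho_d(n))$. The set $[0,z]^m\times[-2z,2z]$ lies inside the unit cube.

Divide $[0,z]^m$ into cubes of side $L$, and divide $[-z,z]$ into $2N$ layers of height $3dL$. Over each small cube, at the middle of each layer, place an $(n,L,v)$-hiding scheme with $v\asymp\rho_d(n)$. Give these $O(n^{2/3})$ copies a common state. Let $X$ be uniform, and let $Y$ be binary with conditional mean

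$$\eta=\frac12+\frac y{2\sqrt d}-\partial_yV\in\Big[\frac18,\frac78\Big].$$

By Lemma 4.1 the two states are asymptotically indistinguishable. It suffices to show that their ranges of $D_r^r$ are separated by $cv$, since thresholding an estimator then gives a test.

For $0<t<1$ define

$$w(t)=r\big(t^{r-1}+(1-t)^{r-1}\big),\qquad \theta(t)=\frac{rt^{r-1}}{w(t)},\qquad y_t=2\sqrt d\,\big(\theta(t)-\tfrac12\big).$$

The function $y_t$ is continuous and nondecreasing, and $y_{1/2}=0$. Since $\int\eta=\frac12$, every $G\in\mathcal C$ satisfies

$$E|Y-G(X)|^r=\frac12-\int_0^1w(t)\int_{\{G>t\}}(\eta-\theta(t))\,dx\,dt.$$

By (1), this equals $R_0-\int_0^1w(t)\Gamma_t(\{G>t\})\,dt$, where $R_0$ depends only on $d$ and $r$, and

$$\Gamma_t(U)=V[f_U]-\frac1{2\sqrt d}\int_{U\triangle\{y>y_t\}}|y-y_t|\,dx.\tag{3}$$

All sets here are taken within the cube.

Let $W(a)=\int_0^1w(t)1\{|y_t|\le a\}\,dt$. This function is right-continuous and $W(z)>0$. Fix $\zeta\in(0,z)$ with $W(z+\zeta)\le\frac32W(z)$.

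*State 0.* The function $f_U$ oscillates by at most $mL$ on a small cube, so its graph meets at most one scheme there. Hence $\Gamma_t(U)\le vz^m/4$ for all $t$ and $U$.

Suppose now that $|y_t|>z+\zeta$. On each vertical line where $V(u,f_U(u))>0$, we have $|f_U(u)|\le z$. On that line the second term of (3) subtracts at least $\zeta^2/(4\sqrt d)$, which exceeds $v$ for large $n$. So $\Gamma_t(U)\le0$ for these $t$. It follows that

$$D_r^r\ge R_0-\tfrac38\,vz^mW(z).$$

*State 1.* In each layer, join the functions of Definition 3.1.1(c) and add the middle height of the layer. This gives an $m^{-1/2}$-Lipschitz function whose graph lies inside the layer and collects at least $vz^m/2$.

If $|y_t|\le z$, let $U_t$ be the region above this graph for the layer containing $y_t$. Then $\Gamma_t(U_t)\ge vz^m/2-CL^2$. Otherwise let $U_t=\{y>y_t\}$, for which $\Gamma_t(U_t)=0$.

These upper sets decrease in $t$. Taking $G=\int_0^11_{U_t}\,dt$ gives

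$$D_r^r\le R_0-\big(\tfrac12vz^m-CL^2\big)W(z).$$

Since $L^2=o(v)$, this proves (a).

For (b), replace $X$ by the point $X'$ that differs from it only in the first coordinate,

$$X_1'=\frac1n\Big(\lfloor nX_1\rfloor+\frac{Y+nX_1-\lfloor nX_1\rfloor}2\Big).$$

Then $Y=H_n(X')$. The density of $X'$ takes the values of $2\eta$ and $2(1-\eta)$, so it lies in $[1/4,7/4]$. For $G\in\mathcal C$, summing its oscillations along the first coordinate gives $E|G(X')-G(X)|\le1/n$. Thus $D_r^r$ changes by at most $r/n$. The new data are a function of the old data, so the states remain indistinguishable.

For (c), let $H(x)=1\{\xi_{\lfloor Bx_1\rfloor}\le\eta(x)\}$, where the $\xi_i$ are independent uniform variables and $B$ is a large integer. The law of the sample differs from that in (a) by at most $n^2/B$, which bounds the probability that two points share a strip.

For bounded $g$ we have $E(\int(H-\eta)g)^2\le\|g\|_\infty^2/B$. The functions $(1-G)^r-G^r$, $G\in\mathcal C$, form a totally bounded subset of $L_1$. Hence, for fixed $n$, $D_r(\lambda,H)^r$ converges in probability to its value in (a) as $B\to\infty$. A sufficiently large $B$ completes the proof. □

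The laws used above can be taken to have $D_r\ge1/10$, because $E|Y-G(X)|^r\ge2^{-r-2}$ in (a). On the class $\{Q\in\mathcal Q:D_r(Q)\ge1/10\}$, the theorem therefore holds for $D_r$ itself. For $r>1$ we do not determine the minimax risk of $D_r$ without such a restriction.

The theorem also settles the rate for the best monotone approximation.

**Corollary 4.3.** *Let $\widehat G_n$ range over the estimators with values in $\mathcal C$, and let $(X,Y)\sim Q$ be independent of the sample. Then*

$$\inf_{\widehat G_n}\sup_{Q\in\mathcal Q}\Big(E|Y-\widehat G_n(X)|^r-D_r(Q)^r\Big)\asymp\rho_d(n).$$

*A sample best monotone approximation attains this order.*

**Proof.** The upper bound follows from Proposition 2.1. Conversely, estimate $D_r(Q)^r$ by the average loss of $\widehat G_n$ on $n$ further observations. Since $\widehat G_n\in\mathcal C$, its excess risk is nonnegative. The mean absolute error of this estimator is therefore at most the expected excess risk plus $n^{-1/2}$. Apply Theorem 4.2 with $2n$ observations, and note that $n^{-1/2}=o(\rho_d(n))$. □

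Finally we consider the usual multivariate stochastic order. For a distribution $P$ on the cube, put

$$\Delta(P)=\sup_U\big(P(U)-\lambda(U)\big),$$

where $U$ ranges over the Borel upper sets. Thus $\Delta(P)=0$ exactly when $P$ is stochastically smaller than $\lambda$.

**Theorem 4.4** (Testing the stochastic order). *Let $d\ge2$, and consider testing $\Delta(P)=0$ against $\Delta(P)\ge a\rho_d(n)$ from $n$ independent observations with law $P$.*

(a) *For each $\alpha>0$, if $a$ is large enough, the test that rejects when $\Delta(P_n)>a\rho_d(n)/2$ has both error probabilities at most $\alpha$.*

(b) *If $a>0$ is small enough, the sum of the maximal error probabilities of every test is at least $1-o(1)$. This holds even for densities $p$ with $|p-1|\le1/4$. If $d=2$, it holds even under the restriction $\|p-1\|_{C^k}\le1/4$ for any fixed $k$, with $a$ depending on $k$.*

**Proof.** Under the null hypothesis, Strassen's theorem [17] couples each observation with a larger uniform point. So $E\Delta(P_n)\le C\rho_d(n)$ by Theorem A.1, and Markov's inequality bounds the first error. Under the alternative, apply Chebyshev's inequality to a nearly optimal upper set. This proves (a).

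For (b), take a single $(n,L,v)$-hiding scheme with $L=1/(4d)$. Fix a smooth function $\kappa$, supported inside the cube, with $0\le\kappa\le1$ and $\kappa=1$ on $[0,L]^m\times[-dL,dL]$. Choose it so that the projection of its support on $\mathbb R^m$ has measure at most $1.2L^m$. Put

$$p=1-\partial_y(V-v\kappa/3).$$

For large $n$ this is a density with the required bounds. In the plane we use here Proposition 3.3.3 with $k+1$. By (1),

$$P(U)-\lambda(U)=V[f_U]-\tfrac v3\kappa[f_U].$$

If $V[f_U]>0$, the graph meets the scheme. Then $|f_U|\le dL$ on $[0,L]^m$, so $\kappa[f_U]\ge L^m$. In state 0 this gives $\Delta(P)=0$. In state 1,

$$\Delta(P)\ge(0.5-0.4)\,vL^m\ge c\rho_d(n).$$

Lemma 4.1 completes the proof. □

## Appendix

The following bound is known. We include its short derivation. Here $\lambda_n$ is the empirical law of $n\ge2$ uniform points.

**Theorem A.1.** *For upper sets $U$ of $[0,1]^d$, $E\sup_U|\lambda_n(U)-\lambda(U)|\le C\rho_d(n)$.*

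**Proof.** For $d=2$ we use the Leighton–Shor theorem [12, 18]. It states that if $n$ is a square, then with probability at least $1-1/n$ the sample can be matched to the regular $\sqrt n\times\sqrt n$ grid with all distances at most $C\rho_2(n)$. At most $Cn\rho_2(n)$ grid points lie that close to a 1-Lipschitz curve, which gives the bound. For general $n$, discard at most $2\sqrt n$ points.

Let $d\ge3$. Let $U_k$ and $U_k^+$ be the unions of the half-open dyadic cubes of side $2^{-k}$ that are contained in $U$ and that meet $U$, respectively. Each diagonal chain of cubes has at most one cube in $U_k^+\setminus U_k$, so this set has measure at most $d2^{-k}$. Every two-dimensional slice of $U_k$ or $U_k^+$ is a staircase. Hence each has at most $4^{2^{k(d-1)}}$ possible values.

Choose $K$ with $2^K\asymp n^{1/d}$. Apply Bernstein's inequality and a union bound to the sets $U_{k+1}\setminus U_k$, $k<K$, and $U_K^+\setminus U_K$. The expectation is at most

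$$d2^{-K}+C\sum_{k\le K}\Big(\sqrt{2^{k(d-2)}/n}+2^{k(d-1)}/n\Big)\le Cn^{-1/d}.\qquad\square$$

**Lemma A.2.** *If $f$ is Lipschitz on $[0,1]$, then $\sum_I\beta_f(I)^2|I|\le3\int(f')^2$, where the sum is over all dyadic intervals.*

**Proof.** Let $a_J$ be the Haar coefficients of $f'$. On $I$, the difference between $f$ and its chord is a sum of tents of heights $|a_J||J|^{1/2}/2$, over $J\subseteq I$. Tents of the same size are disjoint. By the Cauchy–Schwarz inequality,

$$\beta_f(I)^2|I|\le\frac1{4(1-2^{-1/2})}\sum_{J\subseteq I}(|J|/|I|)^{1/2}a_J^2.$$

Sum over $I$ and use $\frac14(1-2^{-1/2})^{-2}<3$. □

**Lemma A.3.** *Let $f$ be continuous and affine on the cells of a dyadic grid of $[0,1]$, with $f(0)=f(1)=0$. Then $f$ agrees, outside a set of length at most $2\int(f')^2$, with a 1-Lipschitz function having the same endpoint values.*

**Proof.** Take the maximal dyadic intervals that have a half on which the mean slope exceeds 1 in modulus. Replace $f$ by its chord on each of them. By maximality, these chords and all the remaining pieces have slopes of modulus at most 1. On each offending half, $\int(f')^2$ is at least the length of that half. These halves are disjoint, which gives the bound. □
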